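# Sharp Rates for a Collapsed Expert in Softmax Gating Multinomial Logistic Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert in a multinomial logistic mixture of experts is *collapsed* if its slopes vanish, so that it always outputs the same probability vector $p$. Collapse is currently believed to make parameter estimation slower than every polynomial rate, unless the input of the softmax gate is transformed. We ask how well the vanishing slopes themselves can be recovered. We answer this for any number of classes, any input dimension and almost every value of the other parameters. The rate is $n^{-1/2}$ with no spare expert and exactly $n^{-1/6}$ with one, while two spare experts destroy identifiability. One spare expert already destroys it precisely when some set of classes has probability $1/2$ under $p$. Near that exception, we obtain matching upper and lower bounds whose exponent passes through $0$, $1/8$, $1/4$ and $1/6$ as the sample grows. No transformation of the gate input improves the final exponent $1/6$, and one previously recommended transformation makes it worse. The key step is a sum-of-squares identity for the first three derivatives of a softmax curve.

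## 1 Introduction

A mixture of experts (MoE) averages several submodels with input-dependent weights (Jacobs et al., 1991). For Gaussian experts, the estimation rates of over-specified models are governed by systems of polynomial equations (Ho et al., 2022; Nguyen et al., 2023). Zhang and Zhang (2026) determined the exact orders of several such systems. They also showed that duplicating every expert can leave a softmax-gated density unchanged.

The theory for classification was initiated by Nguyen et al. (2024). They singled out the case of a collapsed expert, which they called Regime 2. They concluded that over-specified parameters then converge more slowly than any polynomial, and attributed this to an interaction between the gate and the experts. As a remedy, they proposed feeding the gate a transformed input $M(x)$. Later work builds on this analysis (Tran et al., 2026), and Pham et al. (2026) cite the slow rate as a reason to prefer sigmoid gates.

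For binary mixtures without a gate, Do et al. (2025) prove first-order identifiability away from reflected pairs of components. Li et al. (2026) prove identifiability and an inverse bound under conditions that exclude reflected pairs and the zero atom. To our knowledge, no convergence rate has been derived at these excluded points. This leaves a basic question open: *if an expert ignores its input, how quickly do the data reveal that fact?*

**Problem Setup.** Let $K\ge2$ and $k_*\ge 2$. The input $X\in\mathbb R^d$ has compact support with non-empty interior. An expert is a map $f(x;a,b)=\mathrm{Softmax}\big((a_s+b_s^\top x)_{s\in[K]}\big)$ with $a_K=0$ and $b_K=0$. A mixing measure $G=\sum_i w_i\delta_{(\beta_i,a_i,b_i)}$ gives the label $Y\in[K]$ the conditional probability vector

$$
g_G(x)=\frac{\sum_i w_ie^{\beta_i^\top x}f_i(x)}{\sum_i w_ie^{\beta_i^\top x}},\qquad f_i:=f(\cdot\,;a_i,b_i).
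$$

We remove the invariances of the gate by requiring $\sum_iw_i=1$ and $\sum_iw_i\beta_i=0$.

We observe $n$ independent pairs from $g_*:=g_{G_*}$, where $G_*$ has $k_*$ atoms. Its first expert is collapsed: $b_1^*=0$ and $f_1^*\equiv p$. We call $G_*$ **generic** if the vectors

$$
\beta_j^*-\beta_1^*\quad\text{and}\quad b^*_{js},\qquad 2\le j\le k_*,\ \ s\in[K-1],
$$

are linearly independent over $\mathbb Q$. This holds for Lebesgue-almost every choice of them, even when $d=1$.

Throughout, $a_1^*$ ranges over a fixed compact set. The other free true parameters range over a sufficiently small neighbourhood of a fixed generic value. All constants are uniform over these ranges unless stated otherwise. The main bounds therefore cover an open subset of Regime 2 of full measure.

**Maximum Likelihood Estimation.** Let $\mathcal O_k$ consist of the mixing measures with at most $k$ atoms, repetitions allowed, whose weights are at least $1/R$ and whose other coordinates lie in $[-R,R]$. Here $R$ is any sufficiently large constant. The maximum likelihood estimator (MLE) $\widehat G_n$ is a measurable maximizer of the likelihood over $\mathcal O_k$. We call $k-k_*\ge 0$ the number of *spare* experts.

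**Main Challenges.** The usual analysis expands each fitted atom around a true atom. That is impossible here, because an average of constant experts is constant, so the fitted intercepts need not converge. Two fitted experts with very different intercepts can also cancel each other's dependence on $x$. We must find the highest possible order of this cancellation, for every $K$. The answer involves the **imbalance**

$$
\delta=\delta(p):=\min_{A\subseteq[K]}\big|p(A)-\tfrac12\big|.
$$

*Table 1. Estimation rates under the standard softmax gate, for fixed $p$.*

| Spare experts | Gate slopes and other experts | Slopes of the collapsed expert | Its intercepts |
|---|---|---|---|
| $0$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1$, with $\delta>0$ | $n^{-1/2}$, or $n^{-1/4}$ if fitted twice | $n^{-1/6}$ | not identifiable |
| $1$, with $\delta=0$ | $n^{-1/2}$, or $n^{-1/4}$ if fitted twice | not identifiable | not identifiable |
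| $2$ or more | not studied here | not identifiable | not identifiable |

**Contribution.**

**1. Standard gate.** With one spare expert, we determine the optimal rate for the vanishing slopes as a function of both $n$ and $\delta$, without logarithmic factors (Theorems 3.1 and 3.3). The MLE attains it. For fixed $\delta>0$, the slope error of the MLE is of order $n^{-1/6}$ with non-vanishing probability (Theorem 3.4). The gate and the other experts keep their usual rates.

**2. Modified gate.** Both the loss of identifiability and the $n^{-1/6}$ lower bound persist for every $M$. For $M(x)=x^3$, one of the examples of Nguyen et al. (2024), the rate is no faster than $n^{-1/8}$ (Theorem 4.1).

**Practical Implications.** In an over-specified model, a visibly non-zero fitted slope is weak evidence that an expert uses its input. With one spare expert, ruling out slopes of a small size $\tau$ takes order $\delta^{-2}\tau^{-6}$ observations. Removing the spare expert reduces this to $\tau^{-2}$.

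**Outline.** Section 2 treats identifiability and density estimation. Sections 3 and 4 treat the standard and modified gates, and Section 5 concludes. Full proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the largest absolute entry of an array, or for the cardinality of a set. We set $\|u\|:=\mathbb E|u(X)|$, so that $\|g-g'\|$ is comparable to the expected Total Variation distance. The logistic function is $\sigma$. For a non-empty proper subset $A\subset[K]$, the vector $p^A$ is $p$ conditioned on $A$, and

$$
F_A(h):=\sigma(h)\,p^A+\sigma(-h)\,p^{A^c}.
$$

If $h$ is affine in $x$, then $F_A(h)$ is an expert. If $h$ is also non-constant, we call $F_A(h)$ and $F_A(-h)$ a **reflected pair**.

## 2 Preliminaries

We form Voronoi cells in the manner of Manole and Ho (2022), but using only the gate slopes. Thus $i\in\mathcal C_j$ if $\beta_j^*$ is the true gate slope closest to $\beta_i$, with ties broken by the smallest $j$. The slope error at the collapsed expert is

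$$
\rho(G):=\max_{i\in\mathcal C_1}|b_i|,\qquad\max\emptyset:=0.
$$

**Proposition 2.1 (Identifiability).** *Let $G_*$ be generic, and let $G\in\mathcal O_{k_*+1}$ satisfy $g_G(X)=g_*(X)$ almost surely. Then $\beta_i=\beta_j^*$ for $i\in\mathcal C_j$, and $\sum_{i\in\mathcal C_j}w_i=w_j^*$. Moreover, $f_i=f_j^*$ for $i\in\mathcal C_j$, unless $j=1$ and $|\mathcal C_1|=2$. In that case, the two experts either are collapsed with weighted mean $p$, or form an equally weighted reflected pair with $p(A)=1/2$.*

The proof is in Appendix C. Further spare experts create more ambiguity.

**Proposition 2.2 (Loss of Identifiability).** *If $k\ge k_*+1$, some $G\in\mathcal O_k$ has $g_G=g_*$ and $a_i\ne a_1^*$ for all $i\in\mathcal C_1$. If $k\ge k_*+2$, or if $k=k_*+1$ and $\delta=0$, then for every $\tau\in(0,R]$ some $G\in\mathcal O_k$ has $g_G=g_*$ and $\rho(G)=\tau$.*

*Proof.* Split the first atom, keeping its gate slope, according to one of the identities

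$$
p=\tfrac12(p+q)+\tfrac12(p-q),\qquad
p=\epsilon F_A(\tau x_1)+\epsilon F_A(-\tau x_1)+(1-2\epsilon)p'.
$$

Here $q\neq0$ is small with entries summing to zero. The constant $p'=(p-\epsilon p^A-\epsilon p^{A^c})/(1-2\epsilon)$ is a positive probability vector for small $\epsilon>0$. If $p(A)=1/2$, take $\epsilon=1/2$ and omit the last term. ∎

**Proposition 2.3 (Density Estimation Rate).** *For every fixed $k$,*
$$\sup_{G\in\mathcal O_k}\mathbb E_G\|g_{\widehat G_n}-g_G\|\lesssim n^{-1/2}.$$

The proof is in Appendix B.

**Voronoi-based Loss.** Define

$$
\psi_\delta(\tau):=\min\{\delta\tau^3,\delta^2\tau^2\}+\delta\tau^4 .
$$

Let $\Psi(G)=\rho(G)$ if $|\mathcal C_1|=1$, and $\Psi(G)=\psi_\delta(\rho(G))$ otherwise. Our loss is

$$
\begin{aligned}
\mathcal D(G,G_*):={}&\sum_{j}\Big(\Big|\sum_{i\in\mathcal C_j}w_i-w_j^*\Big|+\sum_{i\in\mathcal C_j}|\beta_i-\beta_j^*|^{|\mathcal C_j|}\Big)
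+\sum_{j\ge2}\sum_{i\in\mathcal C_j}|(a_i,b_i)-(a_j^*,b_j^*)|^{|\mathcal C_j|}\\
&+\Big|\sum_{i\in\mathcal C_1}w_i\big(f_i(0)-p\big)\Big|+\Psi(G).
\end{aligned}
$$

## 3 Standard Softmax Gate

Inverting $\psi_\delta$ at level $n^{-1/2}$ gives, up to constants, the rate

$$
r_n(\delta):=\begin{cases}
1,& n\le\delta^{-2},\\
(n\delta^2)^{-1/8},&\delta^{-2}\le n\le\delta^{-6},\\
(n\delta^4)^{-1/4},&\delta^{-6}\le n\le\delta^{-8},\\
(n\delta^2)^{-1/6},& n\ge\delta^{-8},
\end{cases}
$$

with $r_n(0):=1$.

### 3.1 Upper Bounds

**Theorem 3.1 (Parameter Estimation Rate).** *For all $G\in\mathcal O_{k_*+1}$,*

$$\|g_G-g_*\|\gtrsim\mathcal D(G,G_*).$$

*Consequently, for $k\in\{k_*,k_*+1\}$,*

$$\mathbb E\,\mathcal D(\widehat G_n,G_*)\lesssim n^{-1/2}\qquad\text{and}\qquad\mathbb E\,\rho(\widehat G_n)\lesssim r_n(\delta).$$

The proof is in Appendix A.3. An empty cell keeps $\mathcal D$ bounded away from zero. For $k=k_*$, the theorem therefore gives the rate $n^{-1/2}$ for every parameter. For $k=k_*+1$, it gives the remaining upper bounds in Table 1.

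### 3.2 Lower Bounds

**Proposition 3.2.** *For every $\tau\in(0,1]$, some $G\in\mathcal O_{k_*+1}$ satisfies $\tau\le\rho(G)\le3\tau$ and $|g_G-g_*|\lesssim\psi_\delta(\tau)$ uniformly on the support of $X$.*

**Theorem 3.3 (Minimax Rate).** *Let $k=k_*+1$. For every $n$, there is $G_n\in\mathcal O_k$ with $\rho(G_n)\gtrsim r_n(\delta)$ such that the two error probabilities of any test between $G_*$ and $G_n$ sum to at least $1/2$. Hence every estimator $\bar\rho_n$ satisfies*

$$\max_{G\in\{G_*,G_n\}}\mathbb E_G|\bar\rho_n-\rho(G)|\gtrsim r_n(\delta).$$

*Conversely, for $L\ge1$, some test of $G_*$ against $\{G\in\mathcal O_k:\rho(G)\ge Lr_n(\delta)\}$ has all its error probabilities bounded by $O(L^{-2})$.*

A minimax bound leaves open that the MLE is faster at the fixed measure $G_*$. The next result excludes this.

**Theorem 3.4 (Pointwise Lower Bound).** *Fix a generic $G_*$ with $\delta>0$, and let $k=k_*+1$. For some $c=c(G_*)>0$,*

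$$\liminf_{n\to\infty}\mathbb P_{G_*}\big(\rho(\widehat G_n)\ge cn^{-1/6}\big)>0.$$

These results are proved in Appendix A.4. We add two remarks.

(i) An expert whose parameters are all zero outputs the uniform distribution. Its imbalance is $0$ for even $K$ and $1/(2K)$ for odd $K$. With one spare expert, its slopes are therefore identifiable exactly when the number of classes is odd.

(ii) The gate–expert interaction emphasized by Nguyen et al. (2024) accounts for the two intermediate phases of $r_n(\delta)$. If the two experts in $\mathcal C_1$ share a gate slope, our proof gives the stronger bound $\|g_G-g_*\|\gtrsim\delta\rho(G)^3$. The final exponent $1/6$ comes from cancellation between the experts alone.

### 3.3 Proof Sketches

**Global structure.** Genericity lets us treat the true gate logits and expert logits as independent variables. Comparing the poles of $g_G$ and $g_*$ then shows that the two gates have the same denominator. This leads to Proposition 2.1.

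**Local structure.** We first show that errors from different cells cannot cancel. In the collapsed cell, we use a functional $\Sigma$ of the first three derivatives of a curve. It changes sign when those derivatives do, yet it is non-negative on softmax curves. Two experts can therefore cancel through order three only if $\Sigma$ vanishes on both, and this forces a reflected pair. Linearizing around reflected pairs gives the dependence on $\delta$. Explicit pairs of experts supply the matching lower bounds.

## 4 Modified Softmax Gate

Let $M$ be any bounded measurable map from the support of $X$ to $\mathbb R^d$. Define $\widetilde g_G$ by replacing $\beta_i^\top x$ with $\beta_i^\top M(x)$ in $g_G$.

**Theorem 4.1 (Lower Bounds for Every Transformation).** *Proposition 2.2 holds for $\widetilde g$. For $k=k_*+1$, the lower bounds of Theorem 3.3 hold for $\widetilde g$ with $r_n(\delta)$ replaced by $\min\{1,(n\delta^2)^{-1/6}\}$. For the entrywise cube $M(x)=x^3$, they hold with $\min\{1,(n\delta^2)^{-1/8}\}$.*

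The proof is in Appendix A.4. For fixed $\delta>0$, the untransformed gate thus attains the best possible exponent, and the cube is strictly worse.

The first split in Proposition 2.2 also shows that Propositions 2.1 and 4.2 and Theorem 4.4 of Nguyen et al. (2024) fail in Regime 2. Their loss penalizes individual intercepts, which are not identifiable under any $M$. For the same reason, their minimax bound for that loss does not imply slow rates for the slopes or the gate.

## 5 Discussion

The cost of a collapsed expert is determined by the number of spare experts and by how nearly the classes can be divided into two equally likely groups. With one spare expert and $\delta>0$, all gate slopes and expert slopes are estimated at polynomial rates.

**Technical novelty.** The main new ingredient is identity (3) below, which settles the cancellation problem for all $K$ at once. One of its two squares is the square behind Pearson's (1916) inequality between skewness and kurtosis. Lemma A.4 is the quantitative version that produces the phases of $r_n(\delta)$.

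Several other ideas are borrowed. The contradiction argument with normalized limits follows Nguyen et al. (2024) and their predecessors. Factoring exponential sums goes back to Ritt (1927), and identifying networks through their poles to Fefferman (1994). An analogous contrast between balanced and unbalanced Gaussian mixtures appears in Manole and Ho (2020).

**Limitations and future directions.** The upper bounds assume exactly one collapsed expert and fitted weights bounded away from zero. We do not track the dependence of the constants on $K$, $d$ or $k_*$. With two or more spare experts, the rate of convergence to the set of population likelihood maximizers remains open.

## A Proofs for Parameter Estimation

Appendices A.1 and A.2 contain the tools. Appendices B and C rely only on those tools.

### A.1 Exponential Sums

Write

$$Z_i=\sum_se^{a_{is}+b_{is}^\top x},\qquad D=\sum_iw_ie^{\beta_i^\top x},\qquad y_j=w_j^*e^{\beta_j^{*\top}x},\qquad D_*=\sum_jy_j,\qquad \pi_j=y_j/D_*,$$

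and define $Z_j^*$ in the same way as $Z_i$.

**Lemma A.1.** *Let $u_m=\sum_{l=1}^Nc_{ml}e^{\lambda_{ml}^\top x}$ be non-zero, with $\lambda_{ml}\to\lambda_l$. Along a subsequence, $u_m/\|u_m\|$ converges locally uniformly, with all derivatives, to $\sum_lP_l(x)e^{\lambda_l^\top x}$. The $P_l$ are polynomials of degree less than $N$.*

*Proof.* In each coordinate $r$, the operator $\prod_l(\partial_r-\lambda_{mlr})$ annihilates $u_m$. Hence

$$u_m(x)=\sum_{\alpha\in\{0,\dots,N-1\}^d}\partial^\alpha u_m(0)\prod_r\phi_{m,r,\alpha_r}(x_r),$$

where the $\phi$'s are the fundamental solutions of these ordinary differential equations. They converge locally uniformly with all derivatives.

Divide by $\max_\alpha|\partial^\alpha u_m(0)|$ and pass to a subsequence. The limit $u$ is a non-zero exponential polynomial, so $\|u\|>0$. It is annihilated by $\prod_l(\partial_v-\lambda_l^\top v)$ for every direction $v$. Taking $v$ in general position gives the stated exponents and degrees. ∎

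By compactness, the lemma has the following consequence. Let $u$ be an exponential sum with boundedly many terms and bounded exponents, divided by a product of boundedly many gate and expert denominators. For every fixed ball $B$ and order $r$,

$$\|u\|_{C^r(B)}\lesssim\|u\|.\tag{1}$$

**Lifting.** Let $\Gamma\subset\mathbb R^d$ be a finitely generated additive group containing all slopes under discussion. Put $\mathbb V=\mathrm{Hom}(\Gamma,\mathbb R)$. The functions $x^\alpha e^{\gamma^\top x}$ are linearly independent on every open set. A rational identity among them therefore remains true when we hold $x$ fixed and replace each $e^{\gamma^\top x}$ by $e^{\langle\gamma,z\rangle}$, with $z\in\mathbb V$.

Let $\Gamma_0$ be the intersection of $\Gamma$ with the rational span of the $\beta_j^*-\beta_1^*$. For $j\ge2$, let $\Gamma_j$ be its intersection with the rational span of the $b_{js}^*$. For generic $G_*$, the restrictions of $z$ to $\Gamma_0,\Gamma_2,\dots,\Gamma_{k_*}$ can be prescribed independently.

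An expert *leads along* $v\in\mathbb V$ if it is the only expert in its mixture that maximizes $\langle\beta_i,v\rangle$. For $j\in[k_*]$, fix $v_j$ that vanishes on $\Gamma_2,\dots,\Gamma_{k_*}$ and along which true expert $j$ leads. As $t\to\infty$ along $z+tv_j$, we have $\pi_j\to1$ and $g_*\to f_j^*(z)$.

For an exponential sum $Z$ with positive coefficients, let $\mathcal Q(Z)$ be the span, with coefficients in $\mathbb R^K$, of the functions $x^\alpha e^{\gamma^\top x}/Z$, where $\gamma$ is an exponent of $Z$. After lifting, these functions are bounded in $z$.

**Lemma A.2.** *Let $G_*$ be generic and let $P_1,\dots,P_{k_*}$ be polynomials. Let $Q_j\in\mathcal Q((Z_j^*)^3)$ for $j\ge2$. Let $Q_1\in\mathcal Q(Z)$, where the exponents of $Z$ are integer multiples of one vector $b$. If*

$$\sum_j\pi_j\big[Q_j+P_j(f_j^*-g_*)\big]=0,\tag{2}$$

*then all $Q_j$ vanish and all $P_j$ coincide.*

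*Proof.* Lift (2). For $j\ge2$, the limit along $v_j$ gives $Q_j=0$.

If $\langle b,v_1\rangle=0$, the limit along $v_1$ gives $Q_1=0$. Otherwise, consider the non-empty affine subspace of $\mathbb V$ on which every $f_j^*$ equals $p$. On it, $g_*=p$, so $Q_1=0$. This subspace is invariant under translation by $v_1$, so $\langle b,z\rangle$ takes every real value on it. Hence $Q_1=0$ everywhere.

We are left with $\sum_j\pi_j(P_j-\bar P)f_j^*=0$, where $\bar P=\sum_l\pi_lP_l$. Varying only the logits of expert $j\ge2$ gives $P_j=\bar P$. It follows that $P_1=\bar P$ as well. ∎

### A.2 Cancellation between Two Experts

In this subsection, experts are functions of one real variable $t$.

**Lemma A.3 (Rigidity).** *Let $0<w<1$, and let $f_1,f_2$ be experts that are not both constant. If $wf_1(t)+(1-w)f_2(t)=p+O(t^4)$ as $t\to0$, then $w=1/2$ and $f_1,f_2$ form a reflected pair with $p(A)=1/2$.*

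*Proof.* Given an expert $f$, let $u_s=b_s-\sum_lf_l(0)b_l$. Regard $u$ as a centred random variable under the distribution $f(0)$, and put $V=Eu^2$ and $\kappa=Eu^3$. Since $f_s(t)=f_s(0)e^{u_st}/Ee^{ut}$, at $t=0$ we have

$$f_s'=f_su_s,\qquad f_s''=f_s(u_s^2-V),\qquad f_s'''=f_s(u_s^3-3Vu_s-\kappa).$$

By hypothesis, the first three derivatives of $f_2$ are $-w/(1-w)$ times those of $f_1$. In particular, both experts have $V>0$. No $u_s$ vanishes. Otherwise, both experts would have $f_s'=0$ and hence $f_s''<0$, which is impossible.

For either expert, we may therefore use the identity

$$
\Sigma(f):=\sum_s\left[\frac{2f_s''f_s'''}{f_s'}-\frac{(f_s'')^3}{(f_s')^2}\right]
=E\left[\Big(1+\frac V{u^2}\Big)\Big(u^2-\frac\kappa Vu-V\Big)^2\right].\tag{3}
$$

To verify it, expand both sides. Each equals $Eu^4-2V^2+2\kappa V\,Eu^{-1}+V^3Eu^{-2}$.

Multiplying all three derivatives by a non-zero real number multiplies $\Sigma$ by that number. Thus $w\Sigma(f_1)+(1-w)\Sigma(f_2)=0$, and (3) forces both terms to vanish. For each expert, $u$ then takes exactly two values, one of each sign. The signs are opposite for the two experts, so both divide the classes into the same sets $A$ and $A^c$.

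Consequently, $f_i=\sigma(h_i)\alpha_i+\sigma(-h_i)\alpha_i'$. Here $h_i$ is affine and non-constant, and $\alpha_i,\alpha_i'$ are fixed distributions on $A$ and $A^c$. The equations of orders one and zero give $\alpha_1=\alpha_2=p^A$ and $\alpha_1'=\alpha_2'=p^{A^c}$.

It remains to compare the two logistic curves. For $q(t)=\sigma(a+bt)$,

$$\frac{q''}{q'}=b(1-2q),\qquad\frac{q'''}{q'}-\frac32\Big(\frac{q''}{q'}\Big)^2=-\frac{b^2}2.$$

The second expression is the Schwarzian derivative. Both expressions agree at $0$ for $\sigma(h_1)$ and $\sigma(h_2)$. Since $h_1'$ and $h_2'$ have opposite signs, we obtain $h_2'=-h_1'$ and then $h_2(0)=-h_1(0)$. Order one now gives $w=1/2$, and order zero gives $p(A)=1/2$. ∎

To allow different gate slopes, define

$$\Phi(t)=we^{\theta t}(f_1(t)-p)+(1-w)(f_2(t)-p),\qquad J_r=\sum_{l=0}^r|\Phi^{(l)}(0)|.$$

**Lemma A.4 (Stability).** *Let $(w,f_1,f_2,p)$ range over a compact parameter set on which $0<w<1$, $p$ is positive, and $f_1,f_2$ are not both constant. Uniformly over this set and over $\theta\in\mathbb R$,*

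$$\delta(p)\lesssim J_3+|\theta|\qquad\text{and}\qquad\delta(p)\lesssim J_4+\theta^2.$$

*Proof.* Along a sequence violating either bound, $\theta\to0$ and $J_3\to0$. By Lemma A.3, a subsequence converges to a point of the manifold

$$\mathcal M=\{\theta=0,\ w=p(A)=\tfrac12,\ f_1=F_A(h),\ f_2=F_A(-h)\},$$

for some $A$ and some non-constant $h$. On $\mathcal M$ we have $\Phi\equiv0$, and near $\mathcal M$ we have $\delta(p)\lesssim\mathrm{dist}(\cdot,\mathcal M)$.

Denote first variations at the limit point by dots. We claim that a variation is tangent to $\mathcal M$ in each of two cases:

- $\dot\theta=0$ and $\dot\Phi=O(t^4)$;
- $\dot\Phi=O(t^5)$.

Given the claim, a first-order expansion in the directions normal to $\mathcal M$ yields $J_3+|\theta|\gtrsim\mathrm{dist}(\cdot,\mathcal M)$ and $J_4\gtrsim\mathrm{dist}(\cdot,\mathcal M)$ near the limit point. This is the desired contradiction.

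To prove the claim, write $f_i=\sigma(h_i)\alpha_i+\sigma(-h_i)\alpha_i'$, where $\alpha_i(t)$ and $\alpha_i'(t)$ are the conditional distributions on $A$ and $A^c$. These distributions are constant at the limit point. Hence $\dot h_i$, $\dot\alpha_i$ and $\dot\alpha_i'$ are affine in $t$, and therefore affine in $h$. Summing $\dot\Phi$ over $A$ gives

$$U:=(1+\cosh h)\,\dot\Phi(A)=\Big(\dot w+\frac{\dot\theta t}4\Big)\sinh h+\frac{\dot h_1+\dot h_2}4-\dot p(A)(1+\cosh h).$$

As a function of $h$, this is $c\,h\sinh h$ plus a combination of $1,h,\sinh h,\cosh h$, where $c$ is a non-zero multiple of $\dot\theta$. Therefore $U''''-U''=2c\cosh h$.

In the second case, evaluating this equation at $t=0$ gives $\dot\theta=0$, which reduces it to the first case. In the first case, $U$ solves $U''''=U''$ with zero initial data, so $U\equiv0$. Thus $\dot w=\dot p(A)=0$ and $\dot h_2=-\dot h_1$.

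On the coordinates in $A$, we now have

$$2(1+e^h)\dot\Phi=e^h(\dot\alpha_1-\dot p^A)+(\dot\alpha_2-\dot p^A).$$

Each coordinate lies in the span of $1,h,e^h,he^h$, which is the solution space of a fourth-order linear equation. It has zero initial data, so $\dot\alpha_1=\dot\alpha_2=\dot p^A$. The same argument applies to $A^c$. The variation is therefore tangent to $\mathcal M$. ∎

### A.3 Proof of Theorem 3.1

For $i\in\mathcal C_j$, let $\eta_i=\beta_i-\beta_j^*$. Define

$$W_j=\sum_{i\in\mathcal C_j}w_ie^{\eta_i^\top x}-w_j^*,\qquad N_j=\sum_{i\in\mathcal C_j}w_ie^{\eta_i^\top x}(f_i-f_j^*),\qquad\Lambda=\sum_j\big(\|W_j\|+\|N_j\|\big).$$

Since $\sum_jy_j(f_j^*-g_*)=0$,

$$D\,(g_G-g_*)=\sum_je^{\beta_j^{*\top}x}\big[N_j+W_j(f_j^*-g_*)\big].\tag{4}$$

We prove

$$\|g_G-g_*\|\gtrsim\Lambda\gtrsim\mathcal D(G,G_*).\tag{5}$$

Suppose that one of these inequalities fails for every constant and every neighbourhood of the fixed generic value. We obtain a sequence of pairs $(G,G_*)$ along which the corresponding ratio tends to zero, and we suppress its index.

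Both $\Lambda$ and $\mathcal D$ are bounded, and (4) gives $\|g_G-g_*\|\lesssim\Lambda$. In either case, therefore, $\|g_G-g_*\|\to0$. Along a subsequence, all parameters converge, the limit of $G_*$ is generic, and Proposition 2.1 describes the limit of $G$. We may thus assume that the cells are fixed, that every $\eta_i\to0$, and that every cell is a singleton except possibly one of size two.

**Step 1: Different cells do not cancel.** Suppose $\|g_G-g_*\|/\Lambda\to0$. Apply Lemma A.1 to $W_j$ and to the coordinates of $N_jZ_j^*\prod_{i\in\mathcal C_j}Z_i$. Along a subsequence,

$$W_j/\Lambda\to w_j^*P_j,\qquad N_j/\Lambda\to w_j^*Q_j,$$

and these limits are not all zero. By Proposition 2.1, they have the form required in Lemma A.2. By (4), they satisfy (2). Hence all $Q_j$ vanish, and all $P_j$ equal one polynomial $P$.

For a singleton cell, $W_j$ has two terms, so $P$ is affine. By our normalization, $D-D_*=\sum_je^{\beta_j^{*\top}x}W_j$ vanishes at $0$ together with its gradient. The same holds for its normalized limit $PD_*$. Thus $P=0$, a contradiction.

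**Step 2: Gate parameters and singleton cells.** We turn to the second inequality in (5), and bound each term of $\mathcal D$ by $O(\Lambda)$ along the sequence. By (1), each derivative of $W_j$ and $N_j$ is $O(\Lambda)$ on bounded sets.

The value of $W_j$ at $0$ controls the total weight of the cell. Its gradient gives $|\eta_i|\lesssim\Lambda$ in a singleton cell. Its Laplacian gives $|\eta_i|^2\lesssim\Lambda$ in every cell. Also, $N_1(0)=\sum_{i\in\mathcal C_1}w_i(f_i(0)-p)$.

In a singleton cell, $f_i-f_j^*=O(\Lambda)$ on a ball. Taking log-odds gives $|(a_i,b_i)-(a_j^*,b_j^*)|\lesssim\Lambda$.

**Step 3: A double cell with $j\ge2$.** Let $\varepsilon=\max_{i\in\mathcal C_j}|(a_i,b_i)-(a_j^*,b_j^*)|$, which tends to zero. Suppose $\Lambda=o(\varepsilon^2)$ along a subsequence. Then $\eta_i=o(\varepsilon)$, while the two experts differ by $O(\varepsilon)$. With $\lambda_i$ denoting their normalized weights, we obtain

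$$\sum_i\lambda_if_i-f_j^*=\frac{N_j}{w_j^*+W_j}+o(\varepsilon^2)=o(\varepsilon^2).$$

Write the logits of $f_i$ as those of $f_j^*$ plus $\varepsilon H_i$, where $H_i$ is affine and $H_{iK}=0$. We may assume that the $H_i$ converge to limits that are not both zero. Expanding $\sum_i\lambda_i(f_{is}/f^*_{js}-f_{iK}/f^*_{jK})=o(\varepsilon^2)$ gives

$$\frac1\varepsilon\sum_i\lambda_iH_{is}+\frac12\sum_i\lambda_iH_{is}^2-\sum_lf^*_{jl}\sum_i\lambda_iH_{is}H_{il}\to0.$$

In the limit, the last double sum is therefore a polynomial $\Pi_s$. Multiply this relation by $Z_j^*$. Since the slopes $b_{jl}^*$ are distinct, we get $\sum_i\lambda_iH_{is}H_{il}=\Pi_s$ for every $l$. Taking $l=K$ gives $\Pi_s=0$. Taking $l=s$ then gives $H_{is}=0$ for both experts and all $s$. This contradiction proves $\varepsilon^2\lesssim\Lambda$.

**Step 4: A double cell at the collapsed expert.** Say $\mathcal C_1=\{1,2\}$ and $\rho=\rho(G)>0$. Choose a coordinate vector $e$ such that $|b_{is}^\top e|=\rho$ for some $i\in\mathcal C_1$ and some $s$. Apply Lemma A.4 to the experts $t\mapsto f_i(te/\rho)$, with

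$$w=\frac{w_1}{w_1+w_2},\qquad\theta=\frac{(\eta_1-\eta_2)^\top e}\rho.$$

On the line $x=te/\rho$, we have $e^{-\eta_2^\top x}N_1(x)=(w_1+w_2)\Phi(t)$. Since $\rho\le R$, this gives $J_r\lesssim\Lambda/\rho^r$. Step 2 gives $\theta^2\lesssim\Lambda/\rho^2$. Therefore

$$\delta\lesssim\frac\Lambda{\rho^3}+\frac{\sqrt\Lambda}\rho\qquad\text{and}\qquad\delta\lesssim\frac\Lambda{\rho^4}.$$

Together, these say $\psi_\delta(\rho)\lesssim\Lambda$, which completes the proof of (5). If $\theta=0$, the term $\sqrt\Lambda/\rho$ is absent, which proves remark (ii) of Section 3.2.

**Step 5: Rates.** Proposition 2.3 now bounds $\mathbb E\,\mathcal D(\widehat G_n,G_*)$. For the slopes, we use three facts that follow directly from the definitions:

- $\psi_\delta(L\tau)\ge L^2\psi_\delta(\tau)$ for $L\ge1$;
- $\psi_\delta(r_n)\le2n^{-1/2}$;
- $\psi_\delta(r_n)\ge n^{-1/2}$ whenever $r_n<1$.

Since $\psi_\delta(\rho(G))\lesssim\mathcal D(G,G_*)$, for $r_n<1$ and $L\ge1$ we obtain

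$$\rho(G)\ge Lr_n\quad\Longrightarrow\quad\|g_G-g_*\|\gtrsim L^2n^{-1/2}.\tag{6}$$

Hence $\rho(G)\lesssim r_n(1+\sqrt n\,\|g_G-g_*\|)$. This also holds when $r_n=1$, because $\rho\le R$. Take $G=\widehat G_n$ and apply Proposition 2.3. ∎

### A.4 Proofs of the Lower Bounds

**Proof of Proposition 3.2.** Choose $A$ with $p(A)=\frac12+\delta$, and define $c\asymp\delta$ by $\tanh c=2\delta$. Then

$$F_A(2h)-p=\tfrac12(\tanh h-\tanh c)(p^A-p^{A^c}).$$

Put $t=\tau x_1$. Replace the first true atom by two experts $F_A(2h_1(t))$ and $F_A(2h_2(t))$, with relative weights $w$ and $1-w$. Add $(1-w)\theta t$ and $-w\theta t$ to their respective gate logits. This preserves the normalization. By (4),

$$|g_G-g_*|\lesssim|\varphi(t)|+\theta^2t^2,$$

where

$$\varphi(t)=we^{(1-w)\theta t}(\tanh h_1-\tanh c)+(1-w)e^{-w\theta t}(\tanh h_2-\tanh c).$$

*Construction I.* Let $T_1=\tanh(1+c)$ and $T_2=\tanh1$. Take

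$$\theta=0,\qquad h_1=1+c+T_2t,\qquad h_2=-1-T_1t,\qquad\frac w{1-w}=\frac{\sinh(2+2c)}{\sinh2}.$$

Then $\varphi(0)=0$, because

$$wT_1-(1-w)T_2=\frac{2\sinh^2(1+c)-2\sinh^21}{\sinh(2+2c)+\sinh2}=\tanh c.$$

The choice of $w$ gives $\varphi'(0)=0$. For both curves $\tanh h_i$, the ratio of the second derivative to the first at $0$ is $-2T_1T_2$. Hence $\varphi''(0)=0$.

The function $\varphi$ is smooth in $(c,t)$ and vanishes identically at $c=0$. Therefore $|\varphi(t)|\lesssim c|t|^3$, and $|g_G-g_*|\lesssim\delta\tau^3$.

*Construction II.* Take $h_1=t$ and $h_2=a+bt$. At $c=0$ and $(w,a,b,\theta)=(\frac12,0,-1,0)$, we have $\varphi\equiv0$. Its partial derivatives in these four parameters are non-zero multiples of

$$\tanh t,\qquad\operatorname{sech}^2t,\qquad t\operatorname{sech}^2t,\qquad t\tanh t.$$

Their cubic Taylor polynomials are $t-t^3/3$, $1-t^2$, $t-t^3$ and $t^2$, which are linearly independent. For $c$ below an absolute constant, the implicit function theorem gives parameters within $O(c)$ of the base point such that $\varphi=O(t^4)$. Then $|\varphi(t)|\lesssim ct^4$, and $|g_G-g_*|\lesssim\delta\tau^4+\delta^2\tau^2$. For larger $c$, Construction I already satisfies this bound.

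Both constructions have $\tau\le\rho(G)\le3\tau$. The better of them has error of order at most $\min\{\delta\tau^3,\delta^2\tau^2+\delta\tau^4\}\le\psi_\delta(\tau)$. ∎

**Proof of Theorem 3.3.** Since $g_*$ is bounded below on the support of $X$, the laws of the sample satisfy

$$1+\chi^2(P_G^n,P_{G_*}^n)\le\exp\big(Cn\sup|g_G-g_*|^2\big).\tag{7}$$

Apply Proposition 3.2 with $\tau=\epsilon r_n$ for a small constant $\epsilon$. The exponent in (7) is $O(\epsilon^4)$, so the Total Variation distance between the two laws is at most $1/2$. This gives the testing bound. Le Cam's two-point inequality gives the estimation bound.

For the converse with $r_n<1$, reject when $\|g_{\widehat G_n}-g_*\|$ exceeds half the lower bound in (6). Proposition 2.3 and Markov's inequality bound all error probabilities by $O(L^{-2})$. If $r_n=1$, the alternative is empty for $L>R$, and the claim is trivial for $L\le R$. ∎

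**Proof of Theorem 3.4.** Let $G_n$ be given by Construction I with $\tau=Ln^{-1/6}$. Since $\delta>0$, Lemma A.3 implies $\varphi'''(0)\ne0$. Hence

$$\sqrt n\,(g_{G_n}-g_*)\to L^3\pi_1Q,$$

where $Q$ is a fixed non-zero vector times $x_1^3$.

Let $\mathcal S$ be the space of left-hand sides of (2) in which $Q_1$ is a polynomial of degree at most two and all other polynomial degrees are at most $4K^3$. This space is finite-dimensional. By Lemma A.2, it does not contain $\pi_1Q$. Let $\Delta>0$ be the distance from $\pi_1Q$ to $\mathcal S$.

Consider any $G_n'\in\mathcal O_{k_*+1}$ with $\|g_{G_n'}-g_*\|=O(n^{-1/2})$ and $\rho(G_n')=o(n^{-1/6})$. By (5), $\Lambda=O(n^{-1/2})$ and $\eta_i=O(n^{-1/4})$. On bounded sets, the third derivatives of $N_1$ are therefore

$$O\big((\rho(G_n')+\max_i|\eta_i|)^3\big)=o(n^{-1/2}).$$

Extract limits as in Step 1, now multiplying by $\sqrt n$. Each exponential sum used there has at most $4K^3$ terms. We find that a subsequence of $\sqrt n(g_{G_n'}-g_*)$ converges to an element of $\mathcal S$.

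It follows that there is $c_L>0$ such that, for all large $n$ and all $G'\in\mathcal O_{k_*+1}$,

$$\|g_{G'}-g_{G_n}\|\le\tfrac12\Delta L^3n^{-1/2}\quad\Longrightarrow\quad\rho(G')\ge c_Ln^{-1/6}.$$

Fix $L$ large. By Proposition 2.3, the event $\{\rho(\widehat G_n)\ge c_Ln^{-1/6}\}$ has probability at least $1/2$ under $G_n$. By Cauchy–Schwarz and (7), it has probability at least $\frac14e^{-CL^6}$ under $G_*$. ∎

**Proof of Theorem 4.1.** Proposition 2.2 and Construction I give every new atom the gate slope $\beta_1^*$. They therefore apply to any $M$.

For $M(x)=x^3$, modify Construction I by adding $(1-w)\lambda t^3$ and $-w\lambda t^3$ to the two gate logits. This is allowed because $t^3=\tau^3M_1(x)$. It leaves the Taylor coefficients of $\varphi$ through order two unchanged, and adds $w(1-w)(T_1+T_2)\lambda$ to the cubic coefficient. Some $\lambda=O(\delta)$ therefore cancels that coefficient. The gate denominator changes by $O(\lambda^2t^6)$, so $|\widetilde g_G-\widetilde g_{G_*}|\lesssim\delta\tau^4$.

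In both cases, (7) gives the stated lower bounds. ∎

## B Proof for Density Estimation

We prove Proposition 2.3. Let $\ell(x,s)=\log\big(g_{\widehat G_n,s}(x)/g_{G,s}(x)\big)$ and $\varepsilon=\|g_{\widehat G_n}-g_G\|$. Write $P_n$ for the empirical measure. Pinsker's inequality and the optimality of the MLE give

$$\varepsilon^2\lesssim-P_G\ell\le(P_n-P_G)\ell.$$

Fix a cube containing the support of $X$ in its interior. By (1), the $C^{d+1}$ norm of $\ell$ on this cube is $O(\varepsilon)$. Multiply $\ell$ by a fixed smooth cutoff that equals one on the support, and expand it in the Fourier basis $(e_m)_{m\in\mathbb Z^d}$ of the cube. The coefficients are $O(\varepsilon(1+|m|)^{-d-1})$. Hence

$$\varepsilon\lesssim\sum_{s=1}^K\sum_{m\in\mathbb Z^d}(1+|m|)^{-d-1}\big|(P_n-P_G)\big(e_m(X)\mathbf 1_{\{Y=s\}}\big)\big|.$$

Each absolute value has expectation at most $n^{-1/2}$, and the weights are summable. ∎

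## C Proof for Identifiability

We prove Proposition 2.1. Lift the identity $g_G=g_*$ as in Appendix A.1. Exponential sums become elements of the Laurent polynomial ring $\mathbb C[\Gamma]$, which has unique factorization. We write its monomials as $e^\gamma$ and also evaluate them at complex $z$. The last coordinate of $g_G=g_*$ reads

$$D\,T=D_*\sum_i\frac{w_ie^{\beta_i}}{Z_i},\qquad T:=\sum_j\frac{y_j}{Z_j^*}.\tag{8}$$

We use three observations.

**Limits along rays.** An expert converges along each ray $z+tv$. Its limit has a zero coordinate unless the expert is constant in direction $v$. If fitted expert $i$ and true expert $j$ both lead along $v$, their limits agree. In particular,

$$f_i=f_j^*\quad\text{if }j=1\text{ or }v=v_j.\tag{9}$$

**Prime factors.** The Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors. Every summand of a simplex is a point or a homothetic copy of it (see Gao, 2001).

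Put $S_0=D_*$ and $S_j=Z_j^*$ for $j\ge2$. These have $m_0=k_*$ and $m_j=K$ terms, with affinely independent exponents. Thus $S_j$ and its gradient have no common zero, and $S_j$ is squarefree. Up to a unit, each prime factor $\mathfrak p_j$ of $S_j$ lies in $\mathbb C[\Gamma_j]$ and has an $(m_j-1)$-dimensional polytope.

A non-zero multiple of $\mathfrak p_j$ therefore has a polytope with at least $m_j$ vertices. Its part on each coset of $\Gamma_j$ is again a multiple of $\mathfrak p_j$. Hence *a multiple with fewer than $2m_j$ terms is supported on a single coset of $\Gamma_j$*.

Given a choice of $\mathfrak p_j$, let $I_j=\{i:\mathfrak p_j\mid Z_i\}$. If $j\ge2$ and $i\in I_j$, then $Z_i$ has $K$ affinely independent exponents, all in $\Gamma_j$. In particular, $Z_i$ is squarefree, and the sets $I_0,I_2,\dots,I_{k_*}$ are disjoint. None of them contains a collapsed expert.

**Residues.** Suppose $j\ge2$ and $\mathfrak p_j\nmid D$. Multiply (8) by $Z_j^*$ and reduce modulo $\mathfrak p_j$. This gives

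$$Dy_j\equiv D_*\sum_{i\in I_j}w_i\,\omega_i\,e^{\beta_i}.\tag{10}$$

Here $\omega_i$ is the reduction of $Z_j^*/Z_i$, a non-zero element of the fraction field of $\mathbb C[\Gamma_j]/(\mathfrak p_j)$. Since $\Gamma_j$ is a direct summand of $\Gamma$, (10) is an identity of Laurent polynomials over that field, with exponents in $\Gamma/\Gamma_j$. In particular, $I_j\ne\emptyset$.

**Step 1: $D_*$ divides $D$.** Suppose instead that some prime factor $\mathfrak p_0$ of $D_*$ does not divide $D$.

*(a) We have $|I_0|\ge2$, and hence $K\ge k_*$.* If $I_0$ were empty, (8) would force $T$ to vanish on $\{\mathfrak p_0=0\}$. This is false, because the logits of true expert 2 vary freely on that set.

If $I_0=\{i\}$, then (8) gives

$$D\,T\,(Z_i/\mathfrak p_0)=(D_*/\mathfrak p_0)\,w_ie^{\beta_i}$$

at every zero of $\mathfrak p_0$ where all $Z_j^*$ are non-zero. The right side never vanishes there, since $D_*$ has non-zero gradient. Now choose such a zero at which every $f_j^*$ equals $p$. At that point $T=p_KD_*=0$, a contradiction.

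*(b) $D$ is coprime to each $Z_j^*$ with $j\ge2$.* Suppose not. There are at most $k_*+1\le K+1<2K$ fitted experts. Their gate slopes therefore lie in one coset of $\Gamma_j$, and some vertex of the polytope of $D$ is carried by a single expert $i$. Whether $i$ leads along $v$ depends only on the restriction of $v$ to $\Gamma_j$.

Fix a non-zero restriction for which $i$ leads. Extending it so that true expert 1 leads gives $f_i\equiv p$, by (9). Extending it so that true expert $j$ leads gives $f_i$ a limit with a zero coordinate. This is a contradiction.

*(c) Conclusion.* By (a), (b) and (10), there are exactly $k_*+1$ fitted experts. Moreover, $|I_0|=2$ and $|I_j|=1$ for $j\ge2$, so no fitted expert is collapsed.

For this paragraph and the next two, translate the fitted gate slopes so that the expert in $I_2$ has gate slope $\beta_2^*$. Then (10) says that $D$ is a non-zero scalar multiple of $D_*$ modulo $\mathfrak p_2$. Each coset $\beta_l^*+\Gamma_2$ therefore contains a fitted gate slope. No other coset does, since it would contain a single term, which cannot vanish modulo $\mathfrak p_2$.

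Take a direction close to $v_1$ that separates distinct gate slopes. The maximizing fitted gate slope lies in $\beta_1^*+\Gamma_2$. By (9), it cannot belong to a single expert, so two experts share it. Every other coset then contains one expert, which equals $f_l^*$ by (9). The two experts sharing a gate slope are thus those of $I_0$.

We can now write $D=\sum_l\mu_ly_l$. The $\mu_l$ are monomials in $\mathbb C[\Gamma_2]$ with positive coefficients, all congruent modulo $\mathfrak p_2$. If $K\ge3$, each difference $\mu_l-\mu_1$ has fewer than $K$ terms and must vanish. If $K=2$, then $k_*=2$, and the experts of $I_0$ depend only on the restriction of $z$ to $\Gamma_0$. Their weighted mean $F$ satisfies

$$\frac{\mu_1y_1}D(F-f_2^*)=\frac{y_1}{D_*}(p-f_2^*).$$

Choosing the restriction of $z$ to $\Gamma_2$ so that $f_2^*=p$ gives $F\equiv p$. For every $K$, we conclude that $D=\mu_1D_*$. This contradicts $\mathfrak p_0\nmid D$.

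**Step 2: $D=D_*$.** Write $D=\nu D_*$, and let $m$ be the number of terms of $\nu$. Since $k_*+1<2k_*$, the sum $D$ is supported on a single coset of $\Gamma_0$, and so is $\nu$. In particular, $D$ is coprime to every $Z_j^*$.

Cancel $D_*$ in (10). For each exponent $\gamma$ of $\nu$ and each $j\ge2$, some expert of $I_j$ has gate slope congruent to $\gamma+\beta_j^*$ modulo $\Gamma_j$. Since $\Gamma_0\cap\Gamma_j=\{0\}$, its gate slope equals $\gamma+\beta_j^*$.

Choose a direction along which true expert 1 leads and $\nu$ has a unique maximizing exponent $\gamma_+$. Then $\gamma_++\beta_1^*$ is a further fitted gate slope. Hence

$$m(k_*-1)+1\le k_*+1.$$

If $m\ge2$, this forces $m=k_*=2$. Write $\nu=c_+e^{\gamma_+}+c_-e^{\gamma_-}$. The three fitted gate slopes are

$$\gamma_++\beta_1^*,\qquad\gamma_++\beta_2^*=\gamma_-+\beta_1^*,\qquad\gamma_-+\beta_2^*,$$

and the two outer coefficients of $D$ show that $c_\pm>0$. The first expert is $p$ by (9), and the other two belong to $I_2$. All three therefore depend only on the restriction of $z$ to $\Gamma_2$.

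Compare coefficients in $\sum_iw_ie^{\beta_i}f_i=\nu(y_1p+y_2f_2^*)$. The middle expert is a strict convex combination of $p$ and $f_2^*$. It is thus non-constant and has all coordinates bounded away from zero, which is impossible for an expert.

Hence $m=1$. Both $D$ and $D_*$ have value one and gradient zero at $x=0$, so $\nu=1$.

**Step 3: The experts.** The identity $D=D_*$ gives the claims about gate slopes and weights. At most one cell has two experts, and (9) identifies the expert in each singleton cell. By subtraction, a double cell $\mathcal C_j=\{1,2\}$ satisfies $\lambda f_1+(1-\lambda)f_2=f_j^*$ for some $0<\lambda<1$.

Suppose $j\ge2$. Along a ray in general position, $f_j^*$ tends to a vertex of the probability simplex. Both $f_1$ and $f_2$ must tend to the same vertex. Fix $s<K$ and consider directions near the wall

$$\{v:\ \langle b_{js}^*,v\rangle=0>\langle b_{jl}^*,v\rangle\ \text{ for all }l\ne s,K\}.$$

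On each side of this wall, $\langle b_{is},v\rangle$ has the sign of $\langle b_{js}^*,v\rangle$. Therefore $b_{is}=\kappa_{is}b_{js}^*$ as functionals on $\mathbb V$, with $\kappa_{is}>0$. Sending the logits of all classes other than $s$ and $K$ to $-\infty$ gives

$$\lambda\,\sigma(a_{1s}+\kappa_{1s}t)+(1-\lambda)\,\sigma(a_{2s}+\kappa_{2s}t)=\sigma(a_{js}^*+t)\qquad(t\in\mathbb R).$$

Functions $\sigma(a+\kappa t)$ with $\kappa>0$ and distinct pairs $(a,\kappa)$ are linearly independent (Sussmann, 1992). Hence $f_1=f_2=f_j^*$.

Finally, suppose $j=1$ and the two experts are not both collapsed. Restrict them to a line through the origin of $\mathbb R^d$ along which distinct class slopes remain distinct. Lemma A.3 gives $\lambda=p(A)=1/2$, and shows that each expert's slopes are constant on $A$ and on $A^c$. Thus $f_i=F_A(h_i)$, with $h_i$ affine on $\mathbb R^d$. The identity $\sigma(h_1)+\sigma(h_2)=1$ then gives $h_2=-h_1$. ∎
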